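# Well-posedness and Exact Stability of a Closed-loop Regularized Newton Method with Discontinuous Feedback in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the continuous Newton method for a maximal monotone operator, with a Levenberg–Marquardt coefficient given as a function of the residual norm. If this feedback has locally bounded variation and is locally bounded away from zero, the Cauchy problem has a unique global solution in every Hilbert space. After a change of time, we compute exactly the best Lipschitz constant of the flow between two residual levels, over all operators. It is finite if and only if the feedback has essentially bounded variation between these levels. For a feedback that is Hölder continuous of every exponent less than one, uniqueness can fail in the plane and existence can fail in $\ell^2$.

## 1 Introduction

An adaptive algorithm chooses its parameters from what it observes, and the rule is often discontinuous. For instance, a regularization parameter may be reduced whenever the residual passes a threshold. The continuous model of such an algorithm is a differential system with a discontinuous feedback. This model is informative only if it determines a trajectory, and if the trajectory withstands small errors.

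Attouch and Svaiter [1] showed that a Levenberg–Marquardt term makes the continuous Newton method well posed for every maximal monotone operator. Attouch, Redont and Svaiter [2] then let the coefficient depend on the state. They proved existence and uniqueness for locally Lipschitz feedbacks. For feedbacks with jumps they obtained existence only, in a relaxed sense, in finite dimension, and for nondecreasing feedbacks.

We remove these restrictions for all positive feedbacks of the residual norm that have locally bounded variation and are locally bounded away from zero. The proof rests on a stability estimate, in a rescaled time, whose constant depends neither on the operator nor on the time horizon. We show that this constant is optimal for every feedback, and that Hölder continuity cannot replace bounded variation.

## 2 Preliminaries: Background and Main Results

Let $H$ be a real Hilbert space and $A:H\rightrightarrows H$ a maximal monotone operator with graph $\Gamma$. A *feedback* is a Borel function $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ such that $\alpha$ and $1/\alpha$ are bounded on compact sets. We consider

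$$v(t)\in A(x(t)),\qquad \alpha(\|v(t)\|^2)\,\dot x(t)+\dot v(t)+v(t)=0, \tag{1}$$

with Cauchy data $(x_0,v_0)\in\Gamma$, $v_0\ne0$. Three results of [2] are our starting point.

- [2, Theorem 4.1] allows a coefficient $G(x,v)>0$ in place of $\alpha(\|v\|^2)$. There is a unique global strong solution if $G$ is Lipschitz on each set $\{\|x\|\le R,\ \delta\le\|v\|\le R\}$ and bounded away from zero on each set $\{\|v\|\ge\delta\}$, $\delta>0$.
- [2, Theorem 5.1] gives weak convergence of $x(t)$ to a zero of $A$, if there is one, when $\alpha$ is $C^1$, bounded near $0$, and $\limsup_{s\to0}s\alpha'(s)/\alpha(s)<1/2$.
- [2, Theorem 5.2] treats nondecreasing $\alpha$ when $\dim H<\infty$. It gives a solution of the inclusion obtained by filling in the jumps of $\alpha$. Uniqueness is left undecided.

Set

$$\mu(r)=\frac1{\alpha(r^2)},\qquad \psi(r)=r\mu(r),\qquad \tau=\int_0^t\mu(\|v(s)\|)\,ds. \tag{2}$$

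With primes on curves denoting derivatives in $\tau$, system (1) becomes

$$v\in A(x),\qquad x'+\mu(\|v\|)\,v'+v=0. \tag{3}$$

For $\mu=0$, this is the equation of the contraction semigroup generated by $A$ [3]. For $0<a<b$, define

$$\Lambda(a,b)=\sup\prod_{i=1}^N\frac{\psi(a_i)}{\psi(b_i)}\in[1,+\infty]. \tag{4}$$

The supremum runs over $N\ge0$ and all Lebesgue points $a_1<b_1<\dots<a_N<b_N$ of $\mu$ in $]a,b[$. Thus $\log\Lambda(a,b)$ is the essential negative variation of $\log\psi$. Since $\log\psi$ is bounded on $[a,b]$, it is finite exactly when $\mu$ agrees almost everywhere there with a function of bounded variation. It then equals the mass of $(D\log\psi)^-$ on $]a,b[$.

Our results are the following.

1) Section 3 proves the basic stability estimate for (3). Theorem 4.1 deduces that (1) has a unique global strong solution whenever the feedback has locally bounded variation. The space $H$ is arbitrary, and the jumps need not be filled in. If they are, all solutions still follow the same curve.

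2) Theorem 4.2 holds for every feedback. Let $m,M$ be the essential infimum and supremum of $\mu$ on $[a,b]$. Consider all operators $A$ and all pairs $(x,v),(y,w)$ of solutions of (3) whose residual norms stay in $[a,b]$. The best constant in
$$\|x(\tau)-y(\tau)+m(v(\tau)-w(\tau))\|\le L\,\|x(0)-y(0)+M(v(0)-w(0))\| \tag{5}$$
is exactly $L=\Lambda(a,b)$. It equals $1$ precisely when $\alpha(s)/\sqrt s$ is essentially nonincreasing on $]a^2,b^2[$. The exponent $1/2$ of [2] is therefore the exact threshold of nonexpansiveness in the sense of (5).

3) Section 5 proves weak convergence of $x(t)$ when $A^{-1}(0)\neq\emptyset$, the feedback has locally bounded variation, and $\psi$ has finite variation near $0$ and tends to $0$ there. For the normalized coefficients of Section 3, it also shows that a resolvent scheme approximates (3) to first order despite the jumps.

4) Section 6 constructs a feedback, Hölder continuous of every exponent less than one, for which uniqueness fails in $\mathbb R^2$ and existence fails in $\ell^2$.

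5) Two lines of earlier work are close to ours.

a) Abbas [4] studied stability in open loop for a regularized Newton system with two potentials, and listed the closed-loop case among further questions. Other closed-loop systems for monotone inclusions, with a coefficient defined by a continuous algebraic relation, appear in [5, 6]. We know of no earlier uniqueness theorem for (1) with a discontinuous feedback and a general operator.

b) Bressan [7] proved uniqueness for ordinary differential equations of bounded directional variation, where discontinuities are crossed transversally. Trajectories of (1) need not be transversal to the spheres $\|v\|=\text{const}$, and may remain on them. We borrow two devices from Bressan's theory of Lipschitz semigroups [8]: estimating the length of a path of solutions, and the error formula behind Lemma 3.3. The loss of compactness in Section 6 is modelled on Yorke's counterexample to Peano's theorem in Hilbert space [9].

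## 3 Stability in the Rescaled Time

**Definition 3.1** A *(strong) solution* of (1) or (3) on an interval is a curve $(x,v)$ in $\Gamma$, with $v\neq0$, which is absolutely continuous on compact subintervals and satisfies the equation almost everywhere.

For $c>0$ and $p=(x,v)$, $q=(y,w)$ in $\Gamma$, put $d_c(p,q)=\|x-y+c(v-w)\|$. By monotonicity,

$$\|x-y\|^2+c^2\|v-w\|^2\le d_c(p,q)^2,\qquad d_c\le d_{\tilde c}\le\frac{\tilde c}{c}\,d_c\quad(c\le \tilde c). \tag{6}$$

By Minty's theorem [10], $(x,v)\mapsto x+cv$ is an isometry of $(\Gamma,d_c)$ onto $H$.

We call a coefficient $\mu:[0,+\infty[\,\to[m,M]$, with $m>0$, *normalized* if it is left-continuous, has bounded variation, and is constant near $0$ and near $+\infty$. We then set

$$\Lambda_\mu=\exp\big((D\log\psi)^-(]0,+\infty[)\big)<+\infty .$$

For coefficients defined at $0$ we also admit solutions with $v=0$, which are stationary. We write $\|f\|_*^2=\int_0^\infty f(r)^2\,r\,dr$.

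### 3.1 A Priori Estimates

The pointwise estimates below are those of [1], written in the time $\tau$.

**Lemma 3.1** *Let $(x,v)$ solve (3) on $[0,T]$, and let $r=\|v\|$. Almost everywhere,*

$$\|x'\|^2+\mu(r)^2\|v'\|^2\le r^2,\qquad \mu(r)\|v'\|^2\le-rr'. \tag{7}$$

*Hence $r$ is nonincreasing, and for every Borel function $f\ge0$,*

$$\int_0^Tf(r)\,\mu(r)\|v'\|^2\,d\tau\le\int_{r(T)}^{r(0)}f(\rho)\,\rho\,d\rho. \tag{8}$$

*In particular, changing $\mu$ on a null set does not change the solutions of (3).*

*Proof* Monotonicity gives $\langle x',v'\rangle\ge0$ almost everywhere. We obtain (7) by squaring $x'+\mu v'=-v$, and by taking its scalar product with $v'$. A change of variable gives (8). If $f$ is the indicator of a null set $Z$, then (8) shows that $v'=0$ almost everywhere on $\{r\in Z\}$. ∎

The next lemma controls the term created by closing the loop.

**Lemma 3.2** *Let $c>0$, and let $\zeta,\eta,v,\xi\in H$ satisfy*

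$$\langle s\zeta+tv,\ s\eta+t\xi\rangle\ge c\,\|s\eta+t\xi\|^2\qquad\text{for all }s,t\in\mathbb R. \tag{9}$$

*Then $\Delta=\langle\zeta,\eta\rangle\langle v,\xi\rangle-\langle v,\eta\rangle\langle\zeta,\xi\rangle$ satisfies*

$$\Delta\ge0,\qquad c\Delta\le\|v\|^2\langle\zeta,\eta\rangle,\qquad c\Delta\le\|\zeta\|^2\langle v,\xi\rangle .$$

*Proof* By (9), $\Delta$ is the determinant of a real $2\times2$ matrix with positive semidefinite symmetric part. So $\Delta$, $\langle\zeta,\eta\rangle$ and $\langle v,\xi\rangle$ are nonnegative.

Take $s=\langle v,\xi\rangle$, $t=-\langle v,\eta\rangle$ and $e=s\eta+t\xi$. Then $\langle v,e\rangle=0$ and $\langle\zeta,e\rangle=\Delta$, so (9) reads $c\|e\|^2\le\langle v,\xi\rangle\Delta$. Therefore
$$c\Delta^2\le c\|\zeta\|^2\|e\|^2\le\|\zeta\|^2\langle v,\xi\rangle\Delta .$$
This proves the third inequality. Exchanging $(\zeta,\eta)$ with $(v,\xi)$ gives the second. ∎

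### 3.2 Smooth Coefficient

**Proposition 3.1** *Let $\mu$ be normalized and smooth. For each $p\in\Gamma$, system (3) has a unique solution $\tau\mapsto S_\tau p$ on $[0,+\infty[$ starting at $p$. For $p=(x_0,v_0)$ and $q$ in $\Gamma$,*

$$d_m(S_\tau p,S_\tau q)\le\Lambda_\mu\,d_c(p,q)\qquad(\tau\ge0) \tag{10}$$

*holds with $c=M$. More generally, it holds whenever $\mu\le c$ on a neighbourhood of $\{r\ge0:|r-\|v_0\||\le d_c(p,q)/c\}$.*

*Proof* Existence follows from [2, Theorem 4.1] and the change of time (2). If $(x,v)$ and $(y,w)$ are solutions, then $Z=x-y+\mu(\|w\|)(v-w)$ satisfies
$$Z'=-(v-w)+\big(\mu(\|w\|)-\mu(\|v\|)\big)v'+\big(\mu(\|w\|)\big)'(v-w).$$
By (6) and (7), $\|Z'\|\le C\|Z\|$, where $C$ depends only on $\mu$ and a bound for the initial residuals. Gronwall's lemma gives uniqueness, and Lipschitz dependence on the data in bounded sets. It remains to improve the constant.

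*A path of solutions.* Join $p$ to $q$ by the path $(p_\theta)_{0\le\theta\le1}$ in $\Gamma$ along which $x+cv$ is affine in $\theta$. Fix $T>0$ and set $(x,v)(\theta,\tau)=S_\tau p_\theta$. This Hilbert-valued map is Lipschitz on $[0,1]\times[0,T]$, hence differentiable almost everywhere. Put
$$r=\|v\|,\qquad\hat\mu=\mu(r),\qquad\zeta=\partial_\theta x+\hat\mu\,\partial_\theta v,\qquad\eta=\partial_\theta v,\qquad\xi=-\partial_\tau v .$$
By (6) and the assumption on $c$, we have $\hat\mu(\theta,0)\le c$. Since $\langle\partial_\theta x,\partial_\theta v\rangle\ge0$, it follows that

$$\|\zeta(\theta,0)\|\le d_c(p,q)\ \text{ for a.e. }\theta,\qquad d_m(S_Tp,S_Tq)\le\int_0^1\|\zeta(\theta,T)\|\,d\theta. \tag{11}$$

*The equation for $\zeta$.* For Lipschitz $\hat\mu$ and $v$, the identity
$$\partial_\tau(\hat\mu\,\partial_\theta v)-\partial_\theta(\hat\mu\,\partial_\tau v)=\partial_\tau\hat\mu\;\partial_\theta v-\partial_\theta\hat\mu\;\partial_\tau v$$
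holds in distributions, as one sees by mollifying $v$. Combine it with $\partial_\tau x+\hat\mu\,\partial_\tau v=-v$. Writing $\mu_r,\psi_r$ for derivatives in $r$, we obtain

$$\partial_\tau\zeta=-\eta-\frac{\mu_r(r)}{r}\big(\langle v,\xi\rangle\eta-\langle v,\eta\rangle\xi\big). \tag{12}$$

The last term is zero for small $r$.

The right-hand side of (12) is bounded. Hence $\zeta$ has a representative that is Lipschitz in $\tau$, uniformly in $\theta$. This representative agrees with $\zeta(\cdot,\tau)$ in $L^2(0,1;H)$ for *every* $\tau$. Indeed, they agree for almost every $\tau$, and $\tau\mapsto\zeta(\cdot,\tau)$ is weakly continuous because $x,v,\hat\mu$ are Lipschitz.

*The estimate.* At points of differentiability, monotonicity gives
$$\langle s\,\partial_\theta x-t\,\partial_\tau x,\ s\,\partial_\theta v-t\,\partial_\tau v\rangle\ge0\qquad(s,t\in\mathbb R).$$
By (3), this is (9) with constant $\hat\mu$. Also $\langle v,\xi\rangle=r|\partial_\tau r|$. Where $r>0$, equation (12) and the three inequalities of Lemma 3.2 yield
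$$\frac12\partial_\tau\|\zeta\|^2=-\langle\zeta,\eta\rangle-\frac{\mu_r}{r}\Delta\le-\frac{\mu+r\mu_r}{r^2}\Delta\le\frac{(\psi_r)^-}{r^2}\Delta\le\frac{(\psi_r)^-}{\psi}\,|\partial_\tau r|\,\|\zeta\|^2 .$$
Where $r=0$, the left-hand side is $-\langle\zeta,\eta\rangle\le0$.

Since $r$ is monotone in $\tau$, the time integral of $(\psi_r)^-|\partial_\tau r|/\psi$ is at most $\log\Lambda_\mu$. Thus $\|\zeta(\theta,T)\|\le\Lambda_\mu\|\zeta(\theta,0)\|$ for almost every $\theta$, and (11) gives (10). ∎

### 3.3 Coefficient of Bounded Variation

**Lemma 3.3** *Let $\mu$ be normalized. Suppose that $(S_\tau)$ is a semigroup on $\Gamma$ whose orbits solve (3) and which satisfies (10) with $c=M$. Then every Lipschitz curve $q=(y,w):[0,T]\to\Gamma$ satisfies*

$$d_m(q(T),S_Tq(0))\le\Lambda_\mu\frac Mm\int_0^T\|y'+\mu(\|w\|)w'+w\|\,d\tau. \tag{13}$$

*In particular, if $q$ solves (3) with a Borel coefficient $\nu$ taking values in $[m,M]$, then*

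$$d_m(q(T),S_Tq(0))\le\Lambda_\mu Mm^{-3/2}\sqrt T\,\|\mu-\nu\|_*. \tag{14}$$

*Proof* Put $e=y'+\mu(\|w\|)w'+w$ and $P(\tau)=S_{T-\tau}q(\tau)$. Fix $\tau<T$ and let $c=\mu(\|w(\tau)\|)$. For $0<h\le T-\tau$, (10) and (6) give
$$d_m(P(\tau+h),P(\tau))\le\Lambda_\mu\frac Mm\,d_c\big(q(\tau+h),S_hq(\tau)\big).$$
With (7), this shows that $P$ is Lipschitz.

Write $(x,v)(s)=S_sq(\tau)$. Since $\|v\|$ is nonincreasing and $\mu$ is left-continuous, $\mu(\|v(s)\|)\to c$ as $s\downarrow0$. Hence
$$(x+cv)(h)-(x+cv)(0)=\int_0^h\big[(c-\mu(\|v\|))v'-v\big]\,ds=-hw(\tau)+o(h).$$
If $q$ is differentiable at $\tau$, then
$$(y+cw)(\tau+h)-(y+cw)(\tau)=h\big(e(\tau)-w(\tau)\big)+o(h).$$
So $d_c(q(\tau+h),S_hq(\tau))=h\|e(\tau)\|+o(h)$. The Lipschitz function $d_m(P(\tau),P(0))$ therefore has derivative at most $\Lambda_\mu(M/m)\|e\|$ almost everywhere. This proves (13).

For (14), we have $e=(\mu-\nu)(\|w\|)\,w'$, and (8) gives $\|e\|_{L^2(0,T)}\le m^{-1/2}\|\mu-\nu\|_*$. ∎

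**Theorem 3.1** *The conclusions of Proposition 3.1, and the estimates (13) and (14), hold for every normalized coefficient $\mu$. Solutions are unique on every interval $[0,T]$.*

*Proof* Define $\mu_n$ by mollifying $\log\mu$ in the variable $\log r$. These coefficients are smooth and normalized, take values in $[m,M]$, and satisfy $\|\mu_n-\mu\|_*\to0$. In the variable $\log r$, the measure $D\log\psi_n$ is the mollification of $D\log\psi$. Hence $\Lambda_{\mu_n}\le\Lambda_\mu$.

Let $S^n$ be the corresponding semigroups. By (14),
$$d_m(S^k_\tau p,S^n_\tau p)\le\Lambda_\mu Mm^{-3/2}\sqrt\tau\,\|\mu_n-\mu_k\|_* .$$
Thus $(x_n,v_n)(\tau)=S_\tau^np$ converges locally uniformly to a Lipschitz curve $(x,v)(\tau)=S_\tau p$ in $\Gamma$. The semigroup property and (10) pass to the limit. This includes the general choice of $c$, since for large $n$ the coefficient $\mu_n$ satisfies the same condition.

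We check that $(x,v)$ solves (3). Fix $j$. By (8),
$$\|x_n'+\mu_j(\|v_n\|)v_n'+v_n\|_{L^2(0,T)}\le m^{-1/2}\|\mu_j-\mu_n\|_* .$$
The derivatives converge weakly and $\mu_j(\|v_n\|)$ converges uniformly, so
$$\|x'+\mu_j(\|v\|)v'+v\|_{L^2(0,T)}\le m^{-1/2}\|\mu_j-\mu\|_* .$$
The inequality $2m\int_{\tau_1}^{\tau_2}\|v_n'\|^2\le\|v_n(\tau_1)\|^2-\|v_n(\tau_2)\|^2$ also passes to the limit. It gives $m\|v'\|^2\le-rr'$ for $r=\|v\|$. As in (8), we deduce
$$\|(\mu_j-\mu)(r)\,v'\|_{L^2(0,T)}\le m^{-1/2}\|\mu_j-\mu\|_* .$$
Letting $j\to\infty$ proves (3).

Lemma 3.3 now applies to $S$. Any solution of (3) is Lipschitz by (7), and makes the integral in (13) vanish. This proves uniqueness. ∎

## 4 The Closed-loop System: Existence, Uniqueness and the Optimal Constant

Suppose $\Lambda(a,b)<\infty$. Take the left-continuous representative of $\mu$ on $]a,b[$, and extend it to $[0,a]$ and $[b,+\infty[$ by its one-sided limits. We call the result $\bar\mu$ the *normalization of $\mu$ on $[a,b]$*. It has the same essential bounds as $\mu|_{[a,b]}$. Moreover $\Lambda_{\bar\mu}=\Lambda(a,b)$, because $r\bar\mu(r)$ is continuous at $a$ and $b$, and increases on $[0,a]$ and on $[b,+\infty[$. By Lemma 3.1, $\mu$ and $\bar\mu$ define the same solutions of (3) among curves with $a\le\|v\|\le b$.

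When $\alpha$ has locally bounded variation, let $[\alpha](s)$ be the convex hull of $\alpha(s-),\alpha(s),\alpha(s+)$. A *relaxed solution* of (1) is defined by replacing $\alpha(\|v(t)\|^2)$ with a measurable $\lambda(t)\in[\alpha](\|v(t)\|^2)$.

**Theorem 4.1** *Let $\alpha$ be a feedback of locally bounded variation, and let $(x_0,v_0)\in\Gamma$, $v_0\neq0$.*

*(i) System (1) has a unique strong solution on $[0,+\infty[$.*

*(ii) Every global relaxed solution with the same data is an increasing reparametrization of it.*

*Proof* Put $r_0=\|v_0\|$ and fix $b>r_0$. Apply Theorem 3.1 to the normalizations on $[a,b]$ and let $a\downarrow0$. This gives a unique maximal solution $p$ of (3), on an interval $[0,\tau^*[$. If $\tau^*<\infty$, its residual norm $r(\tau)$ tends to $0$ at $\tau^*$.

The function $t(\tau)=\int_0^\tau ds/\mu(r(s))$ is locally bi-Lipschitz. By (7), $t(\tau)\ge\log(r_0/r(\tau))$, so $t(\tau)\to\infty$ if $r\to0$. Otherwise $\tau^*=\infty$ and $1/\mu(r)$ is bounded below, with the same conclusion. Composing $p$ with the inverse of $t(\cdot)$ gives a global solution of (1).

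Conversely, (2) transforms any solution of (1) into a restriction of $p$, and its time variable must be $t(\tau)$. This proves (i).

For a relaxed solution, use the time $\tau=\int_0^tds/\lambda(s)$. Then $x'+\lambda^{-1}v'+v=0$, and the proof of (7) gives $\lambda^{-1}\|v'\|^2\le-rr'$. We have $\lambda^{-1}=\mu(r)$ unless $r$ belongs to a countable set. At almost all such exceptional times $r'=0$, and so $v'=0$. The curve therefore solves (3) and is a restriction of $p$. It is all of $p$: otherwise $r$ would be bounded below along it, which would force $\int_0^\infty dt/\lambda=\infty$. ∎

**Remark 4.1** Three examples show the limits of these statements.

a) If $A\equiv v_0$ and $\alpha$ jumps at $\|v_0\|^2$, relaxed solutions can have different speeds. Reparametrizations are thus needed in (ii).

b) Let $A(x)=(1,x_2)$ on $\mathbb R^2$, with $\alpha=1$ on $]0,1]$ and $\alpha=2$ elsewhere. Then $\dot x_1=-1$ if $x_2(0)=0$, and $\dot x_1=-1/2$ otherwise. Continuous dependence can therefore fail in the time $t$, which is why stability is measured in the time $\tau$.

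c) It matters that the jumps depend on $\|v\|$. For the same operator, take the coefficient $G=1$ where $3x_1-5x_2\le-5$, and $G=3$ elsewhere. Two solutions leave $(0,1)$, one into each region, with velocities $(-1,-\frac12)$ and $(-\frac13,-\frac14)$.

**Theorem 4.2** *Let $\alpha$ be any feedback and $0<a<b$. Let $m,M$ be the essential infimum and supremum of $\mu$ on $[a,b]$. Let $L\le+\infty$ be the least constant such that (5) holds for all $H$, all maximal monotone $A$, all $\tau>0$, and all pairs of solutions of (3) on $[0,\tau]$ with distinct initial data and residual norms in $[a,b]$. Then*
$$L=\Lambda(a,b).$$
*The value is unchanged if $A$ is restricted to subdifferentials of convex functions on $\mathbb R^2$.*

*Proof* If $\Lambda(a,b)<\infty$, Theorem 3.1 for $\bar\mu$ gives $L\le\Lambda(a,b)$. We prove the reverse inequality without assuming any regularity of $\mu$.

*The operator.* Take $\sigma>0$ and a smooth function $\kappa>0$ on $]0,+\infty[$. Put $\chi(r)=\kappa(r)/r$ and
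$$g(v_1,v_2)=\tfrac12\sigma v_1^2+\tfrac12\chi(v_1)v_2^2 .$$
The Hessian of $g$ is positive definite on a thin closed rectangle $Q$ containing $[a,b]\times\{0\}$ in its interior. Let $f(x)=\max_{v\in Q}(\langle x,v\rangle-g(v))$ and $A=\partial f$. For $v$ in the interior of $Q$, the relation $v\in A(x)$ means $x=\nabla g(v)$. There (3) reads
$$(\nabla^2g(v)+\mu I)v'=-v,$$
whence
$$(\sigma+\mu)v_1'=-v_1+O(v_2^2),\qquad(\chi+\mu)v_2'=-v_2(1+\chi_r\,v_1').$$
Write $v=r(\cos\vartheta,\sin\vartheta)$ and use $r$ as the independent variable. We obtain a Carathéodory system, smooth in $\vartheta$ uniformly in $r$:
$$\frac{d\vartheta}{dr}=-\frac{\kappa_r-\sigma}{\kappa+\psi}\,\vartheta+O(\vartheta^2),\qquad\frac{d\tau}{dr}=-\frac{\sigma+\mu}{r}+O(\vartheta^2).$$

*Two solutions.* Start at $r=b$ with $\vartheta=0$ and with $\vartheta=\varepsilon$, and follow both solutions down to $r=a$. Their durations differ by $O(\varepsilon^2)$. We stop both at the shorter duration, which moves their endpoints by $O(\varepsilon^2)$.

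At a common level $r$, the differences of their $x$ and $v$ components are $(0,\kappa\vartheta)$ and $(0,r\vartheta)$, up to $O(\varepsilon^2)$. Letting $\varepsilon\to0$ in (5), and then $\sigma\to0$, gives

$$L\ge\frac{\kappa(a)+ma}{\kappa(b)+Mb}\,\exp\int_a^b\frac{\kappa_r}{\kappa+\psi}\,dr. \tag{15}$$

*Choice of $\kappa$.* Fix Lebesgue points $a_i,b_i$ as in (4), a number $K>1$, and a small $\delta>0$. Let $\kappa$ equal $K$ at $a$, pass from $K$ to $1/K$ on each $[a_i-\delta,a_i+\delta]$, and return to $K$ on each $[b_i-\delta,b_i+\delta]$. Take it constant between these intervals, with $|\kappa_r|\le K/\delta$.

On each transition interval, replace $\psi$ by its value at the centre. Since the centre is a Lebesgue point, the resulting error in the integral tends to $0$ with $\delta$. Hence
$$L\ge\frac{K+ma}{K+Mb}\prod_{i=1}^N\frac{(K^{-1}+\psi(a_i))\,(K+\psi(b_i))}{(K+\psi(a_i))\,(K^{-1}+\psi(b_i))}.$$
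As $K\to\infty$, the right-hand side tends to $\prod_i\psi(a_i)/\psi(b_i)$. Taking the supremum finishes the proof. ∎

The following consequences are read directly from (4).

**Corollary 4.1** *The constant $L$ is finite if and only if $\alpha$ agrees almost everywhere on $]a^2,b^2[$ with a function of bounded variation. It equals $1$ if and only if $\alpha(s)/\sqrt s$ is essentially nonincreasing there. For the system $\|v\|^\gamma\dot x+\dot v+v=0$, it equals $1$ when $\gamma\le1$, and $(b/a)^{\gamma-1}$ when $\gamma>1$.*

## 5 Convergence Properties

### 5.1 Asymptotic Behavior

**Theorem 5.1** *Suppose $A^{-1}(0)\ne\emptyset$. Let $\alpha$ be a feedback of locally bounded variation, and $(x,v)$ the solution of (1).*

*a) $v(t)\to0$ as $t\to+\infty$.*

*b) If $\psi$ has finite variation on $]0,1]$ and $\psi(0+)=0$, then $x(t)$ converges weakly to some $x_\infty\in A^{-1}(0)$.*

*c) Suppose in addition that $\alpha$ is bounded near $0$, and that $\Lambda_0=\sup_{a<b}\Lambda(a,b)<\infty$ for some $b>\|v_0\|$. Let $c>\limsup_{r\to\|v_0\|}\mu(r)$. For all data $q\in\Gamma$ close enough to $p=(x_0,v_0)$, the corresponding limit $y_\infty$ satisfies $\|x_\infty-y_\infty\|\le\Lambda_0\,d_c(p,q)$.*

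*Proof* We work in the time $\tau$.

a) Suppose $r\ge a>0$ throughout. Then $\tau^*=\infty$, and the solution is an orbit of the semigroup of a normalization of $\mu$. This semigroup fixes $(\bar x,0)$ for every $\bar x\in A^{-1}(0)$. By (10), $x$ is bounded.

By (7), $v'\in L^2(0,\infty;H)$. For each fixed $T$, integration of (3) therefore gives
$$x(\tau+T)-x(\tau)=-Tv(\tau)+o(1)\qquad(\tau\to\infty).$$
For large $T$, this contradicts the boundedness of $x$.

b) Put $u=v/r$, $\Psi(\tau)=\psi(r(\tau))$ and $\ell=r+\mu(r)r'$. Then $\ell\ge0$ by (7), and (3) reads $x'+\Psi u'+\ell u=0$. Since $r$ is monotone, $\Psi$ has finite variation. By a), $\Psi\to0$.

Fix $\bar x\in A^{-1}(0)$, and let $\pi=\langle x-\bar x,u\rangle\ge0$. Using $\langle u,u'\rangle=0$, we find
$$\big(\tfrac12\|x-\bar x\|^2\big)'+\Psi\pi'=-\ell(\pi+\Psi)\le0 .$$
Let $E=\frac12\|x-\bar x\|^2+\Psi\pi$. Riemann–Stieltjes integration by parts gives
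$$E(\tau_2)-E(\tau_1)\le\int_{\tau_1}^{\tau_2}\pi\,d\Psi\le\max_{[\tau_1,\tau_2]}\|x-\bar x\|\ \operatorname{Var}(\Psi;[\tau_1,\tau_2]).$$
Thus $R=\max_{[0,\tau]}\|x-\bar x\|$ satisfies $R^2/2\le E(0)+R\operatorname{Var}\Psi$, so $x$ is bounded. The same inequality then shows that $E$ has a limit. Consequently $\|x-\bar x\|$ has a limit.

Every weak cluster point of $x$ is a zero of $A$, since $v\to0$ strongly and $A$ is maximal monotone. These two properties imply weak convergence by Opial's lemma [11].

c) Now $\mu$ is bounded below on $]0,b]$, so both solutions exist for all $\tau\ge0$. For $q$ near $p$, apply (10), with the given $c$, to the normalizations on $[a,b]$ with $a$ small. This yields $\|x(\tau)-y(\tau)\|\le\Lambda_0d_c(p,q)$ for all $\tau$. Weak lower semicontinuity of the norm concludes the proof. ∎

Part b) contains the weak convergence statement of [2, Theorem 5.1], whose hypothesis makes $\psi$ increasing near $0$ with limit $0$. It also applies to feedbacks with jumps.

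**Corollary 5.1** *If $A^{-1}(0)\neq\emptyset$, the feedback $\alpha$ is nondecreasing, and $\int_0^1dr/\alpha(r^2)<\infty$, then $x(t)$ converges weakly to a zero of $A$.*

*Proof* We have $\psi(r)=\int_0^r\mu(\rho)\,d\rho-\int_0^r(\mu(\rho)-\mu(r))\,d\rho$. Both terms are nondecreasing and tend to $0$ with $r$. ∎

### 5.2 Sampled Feedback

Given a step $h>0$, we read the feedback only at the beginning of each step. Put $\mu_k=\mu(\|v_k\|)$, and define $p_{k+1}=(x_{k+1},v_{k+1})\in\Gamma$ by
$$x_{k+1}-x_k+\mu_k(v_{k+1}-v_k)+hv_k=0 .$$
Equivalently, $x_{k+1}=(I+\mu_kA)^{-1}(x_k+(\mu_k-h)v_k)$.

**Theorem 5.2** *If $\mu$ is normalized and $0<h\le m$, then for every $n$,*
$$d_m(p_n,S_{nh}p_0)\le\Lambda_\mu\frac{M}{m^2}\,\|v_0\|\,(nh+9\operatorname{Var}\mu)\,h .$$

*Proof* Put $r_k=\|v_k\|$ and $D_k=r_k^2-r_{k+1}^2$. Interpolate step $k$ in $\Gamma$ by
$$y(s)+\mu_kw(s)=x_k+(\mu_k-s)v_k,\qquad0\le s\le h.$$
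Then $y'+\mu_kw'=-v_k$, so $\|w'\|\le r_k/m$.

The function $\phi(s)=\langle v_k,v_k-w(s)\rangle$ satisfies $\phi'\ge m\|w'\|^2$. Hence
$$\Big(\int_0^s\|w'\|\Big)^2\le\frac sm\,\phi(s)\le\phi(s).$$
Since $r_k^2-\|w\|^2=2\phi-\|w-v_k\|^2$, we get $\phi\le r_k^2-\|w\|^2\le2\phi$. It follows that $(r_k)$ is nonincreasing, and that
$$0\le r_k^2-\|w\|^2\le2D_k,\qquad\int_0^h\|w'\|\le\sqrt{hD_k/m},\qquad D_k\le\bar D:=2r_0^2h/m .$$

The defect in (13) is $(w-v_k)+(\mu(\|w\|)-\mu_k)w'$. Its first term contributes at most $nh^2r_0/m$ to the integral. Its second contributes at most
$$\int\sum_{k\in I(\rho)}\sqrt{hD_k/m}\ \,|D\mu|(d\rho),\qquad I(\rho)=\{k<n:\ 0<r_k^2-\rho^2\le2D_k\}.$$
At the first index of $I(\rho)$, the gap $r_k^2-\rho^2$ is at most $2\bar D$. Each step in $I(\rho)$ at least halves this gap. At every index of $I(\rho)$ except the last, $D_k$ is smaller than the gap. Therefore
$$\sum_{k\in I(\rho)}\sqrt{D_k}\le\sqrt{\bar D}\,\Big(1+\sum_{j\ge0}2^{(1-j)/2}\Big)\le6\sqrt{\bar D}.$$
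So the second contribution is at most $9r_0h\operatorname{Var}(\mu)/m$, and (13) gives the result. ∎

## 6 Ill-posedness for a Hölder Continuous Feedback

Theorem 4.2 shows that uniform Lipschitz stability requires bounded variation. Without it, existence and uniqueness themselves can be lost.

**Theorem 6.1** *There is a feedback $\alpha$ with values in $[\frac17,\frac12]$, Hölder continuous of every exponent less than $1$ and locally Lipschitz away from the point $1$, with the following properties.*

*(i) For some operator $A$ on $\mathbb R^2$ and some data, (1) has two global solutions that follow different curves.*

*(ii) For some operator $A$ on $\ell^2$ and some data, (1) has no solution on any interval $[0,T]$, $T>0$.*

*In both cases $A$ is single-valued, everywhere defined, Lipschitz and strongly monotone.*

*Proof* The feedback and the slope of the operator will oscillate together, so that small transverse components grow very fast.

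*The feedback.* Let $k_0\ge4$ be an integer to be fixed later. For $k\ge k_0$, put
$$J_k=[2^{-k},2^{1-k}],\qquad\omega_k=2\pi\,2^{k^2},\qquad\delta_k=1/\omega_k,\qquad\varepsilon_k=2^{-k}\delta_{k+1}.$$
Let $\beta(s)=4^k\delta_k(1-\cos\omega_ks)$ on $J_k$, and $\beta=0$ elsewhere. Then $0\le\beta\le1$, and $\beta$ vanishes at the endpoints of each $J_k$. For $0<\gamma<1$, its $\gamma$-Hölder seminorm on $J_k$ is at most $4^k(2\delta_k)^{1-\gamma}$, which is bounded in $k$. Define
$$\mu(r)=\frac{3+\beta(1-r)}{r}-1\qquad(\tfrac12\le r\le1),$$
and extend $\mu$ continuously by constants. Then $2\le\mu\le7$, and the corresponding $\alpha$ has the stated regularity. By (2), it suffices to study (3).

*The operator.* Write $H=\mathbb R\times E$ and $v=(v_1,v_2)$. For (i), take $E=\mathbb R$ and $\Pi_k=I$. For (ii), let $E$ have an orthonormal basis $(e_j)_{j\ge k_0}$, and let $\Pi_k$ project onto the closed span of $\{e_j:j\ge k\}$. Let $R_k$ be the projection of $E$ onto the closed ball of radius $\delta_k$ about $0$.

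On the closed ball $\Omega$ of radius $1/2$ about $(1,0)$, set $s=1-\|v\|$ and $z=v_2/v_1$. There $\|z\|\le1$, and $z$ is a $3$-Lipschitz function of $v$. Define
$$N(v)=-\tfrac18\sin(\omega_ks)\,R_k\Pi_kz\quad\text{if }s\in J_k,$$
and $N(v)=0$ for other values of $s$. This expression is $\frac18$-Lipschitz in each of $s$ and $z$, so $N$ is $\frac12$-Lipschitz on $\Omega$. Extend it to $H$ by composition with the projection onto $\Omega$.

The map $B(v)=v+(0,N(v))$ is a Lipschitz, strongly monotone bijection. So is $A=B^{-1}$, which is therefore maximal monotone.

*Reduction.* System (3) becomes

$$(1+\mu)v'+(0,N(v)')=-v. \tag{16}$$

It implies $\|v'\|\ge r/(\mu+\frac32)$. By (7), $s=1-r$ is then a bi-Lipschitz parameter while $r\geq\frac12$, and $\|dv/ds\|\le2$. All initial residuals used below have $s\ge0$ and lie within $1/4$ of $(1,0)$. Hence $v\in\Omega$ and $\|dz/ds\|\le6$ as long as $s\le2^{1-k_0}$.

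Since $v_1=r/\sqrt{1+\|z\|^2}$, equation (16) gives

$$\phi\,\frac{dz}{ds}+\frac{dN}{ds}=0,\qquad\phi=(1+\mu)v_1=\frac{3+\beta(s)}{\sqrt{1+\|z\|^2}}\in[2,4]. \tag{17}$$

On $J_k$, put $Y=\Pi_kz$. Then $N=gY$, where
$$g=-\tfrac18\sin(\omega_ks)\min\{1,\delta_k/\|Y\|\}$$
is a scalar Lipschitz function of $s$. By (17), $(I-\Pi_k)z$ is constant on $J_k$, and
$$\frac d{ds}\big[(\phi+g)Y\big]=\frac{\phi_s}{\phi+g}\,(\phi+g)Y .$$
In particular, $Y$ changes on $J_k$ only by a positive scalar factor.

*Amplification.* Suppose $\|Y\|\le\delta_k$ on $[s_1,s_2]\subset J_k$. There $g=-\frac18\sin\omega_ks$, and
$$\frac{\phi_s}{\phi+g}=\frac{\phi_s}{\phi}-\frac{g\,\phi_s}{\phi(\phi+g)},\qquad\phi_s=\frac{4^k\sin\omega_ks}{\sqrt{1+\|z\|^2}}+O(1).$$
The integral of $\phi_s/\phi$ is bounded. The remaining term is at least $c\,4^k\sin^2\omega_ks-C$, with absolute constants $c,C>0$. Since $4^k\delta_k\le1$, integration gives an absolute constant $c_0\in\,]0,1[$ such that

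$$\|Y(s_2)\|\ge c_0\,e^{c_04^k(s_2-s_1)}\,\|Y(s_1)\|. \tag{18}$$

Fix $k_0$ so that $2^{1-k}\le c_0$ and $e^{c_02^k}\ge2^{3k+1}=\delta_k/\varepsilon_k$ for all $k\ge k_0$. We claim that

$$\|\Pi_kz(2^{-k})\|\ge\varepsilon_k\quad\Longrightarrow\quad\|\Pi_kz(2^{1-k})\|\ge c_0\delta_k. \tag{19}$$

If $\|Y\|\le\delta_k$ throughout $J_k$, this follows from (18). If $\|Y\|\ge\delta_k$ at the right endpoint, it is immediate. In the remaining case, apply (18) from the last point at which $\|Y\|=\delta_k$.

*Proof of (i).* Take $x_0=v_0=(1,0)$. One solution has $v_2\equiv0$ and $(1+\mu(v_1))v_1'=-v_1$.

For $n>k_0$, start instead from $s=2^{-n}$ and $z=\varepsilon_n$. A global solution exists by Theorem 3.1, because $\mu$ is Lipschitz on $[0,1-2^{-n}]$. Since $c_0\delta_k\ge\varepsilon_{k-1}$, induction with (19) gives $|z|\ge c_0\delta_{k_0}$ at $s=2^{1-k_0}$. This level is reached in a time bounded independently of $n$.

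These solutions are equi-Lipschitz, and their data tend to $(x_0,v_0)$. A subsequence converges locally uniformly, with derivatives converging weakly. As $\mu$ is continuous, the limit solves (3). It starts at $(x_0,v_0)$ and leaves the axis $v_2=0$.

*Proof of (ii).* Take
$$z_0=\sum_{j\ge k_0}\varepsilon_je_j,\qquad v_0=\frac{(1,z_0)}{\sqrt{1+\|z_0\|^2}},\qquad x_0=B(v_0).$$
Suppose a solution exists. It covers $0\le s\le s_*=2^{1-K}$ for some $K\ge k_0$.

For $k\ge K$, the $k$-th coordinate of $N$ vanishes when $s\le2^{-k}$. By (17), the $k$-th coordinate of $z(2^{-k})$ is still $\varepsilon_k$. So (19) applies for every $k\ge K$. Using it with index $k+1$, we find at $s=2^{-k}$ that
$$\frac{\|\Pi_kz\|^2}{\|\Pi_{k+1}z\|^2}=1+\frac{\varepsilon_k^2}{\|\Pi_{k+1}z\|^2}\le1+\frac{4^{-k}}{c_0^2}.$$
This ratio is constant on $[2^{-k},s_*]$, since on each $J_i$ with $K\le i\le k$ the whole vector $\Pi_iz$ changes by a scalar factor. Hence, for all $n>K$,
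$$\|\Pi_nz(s_*)\|^2\ge c_0^2\delta_K^2\prod_{k\ge K}\big(1+4^{-k}c_0^{-2}\big)^{-1}>0 .$$
But $\Pi_nz(s_*)\to0$ as $n\to\infty$. This contradiction proves (ii). ∎

## 7 Conclusion

For feedbacks of the residual norm, locally bounded variation makes the regularized Newton system uniquely solvable in every Hilbert space. In the rescaled time, its worst-case sensitivity to the data is given exactly by the negative variation of $\log(r/\alpha(r^2))$. Two questions remain.

a) Essentially bounded variation is necessary for Lipschitz stability that is uniform over operators. We have not shown that it is necessary for uniqueness alone. Theorem 6.1 rules out Hölder continuity of any exponent below one as a substitute, and hence also finite $p$-variation for any $p>1$. The exact class of feedbacks for which uniqueness always holds is not determined here.

b) The proof of Proposition 3.1 uses the fact that the gradient of the residual norm is parallel to $v$. Remark 4.1 c) shows that some structure of this kind is needed. The splitting methods suggested in [2] would lead to a separate feedback for each block of the residual, and we do not know whether uniqueness survives in that setting.
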